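\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}

\title{Infinite-Horizon Stochastic $H_2/H_\infty$ Control in Hilbert Spaces:\\
Existence and Nonexistence of Linear Feedback Nash Equilibria}
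\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether the Nash game that unifies the $H_\infty$ design ($\rho=\gamma$) and the $H_2/H_\infty$ design ($\rho=0$) extends to the infinite horizon for time-invariant difference systems with multiplicative noise in Hilbert spaces. An equilibrium consists of bounded deterministic linear state feedbacks, possibly time-varying, and its control must attenuate disturbances below the level $\gamma$. Suppose that the system is detectable and that some stabilizing feedback has gain below $\rho\le\gamma$. We prove that a stationary equilibrium exists if $\rho=\gamma$, or if the input operators are compact. The main theorem shows that, without compactness, the extension fails for every $0\le\rho<\gamma$. There is a mean-square exponentially stable system, with infinite-dimensional inputs and arbitrarily small open-loop gain, whose coupled Riccati equations are uniquely solvable on all finite horizons with uniform bounds, and which has no infinite-horizon equilibrium, stationary or time-varying. For $\rho>0$, it can be chosen so that every restriction to finitely many inputs has one. The proof uses the noise to copy value operators and Hilbert's matrix to amplify their variations, and thereby realizes a fixed-point-free map of Kakutani's type in the Riccati recursion.
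\end{abstract}

\section{Introduction}

Mixed $H_2/H_\infty$ control seeks a feedback that keeps the disturbance gain below a level $\gamma$ and minimizes the output energy under the worst-case disturbance. \citet{LAH} formulated this task as a nonzero-sum game governed by two coupled Riccati equations. The approach was carried over to systems with multiplicative noise (see \citealp{CZ,ZHX,ZXC}), and a second parameter $\rho$ joins it to the zero-sum $H_\infty$ game (see \citealp{SC,ZXC}). Delay systems and distributed parameter systems call for the same theory on a Hilbert space. \citet{LHDZ} developed it for discrete time and a finite horizon, and ended with the question of whether their results extend to the infinite horizon. \citet{SZMT} have since treated continuous time, again on a finite horizon, with global solvability of the coupled equations left as a hypothesis for general coefficients.

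This paper addresses the question of \citet{LHDZ}. An equivalence between equilibria and Riccati solutions is useful only when solutions exist, so existence is the real issue. For one player, and for zero-sum games, the finite-horizon values are monotone in the horizon, and a uniform bound produces a limit solution in any dimension. Nonzero-sum games lack this monotonicity. In $\R^n$, \citet{PMC} obtained equilibria from Brouwer's theorem under conditions on the degree of stability and the weights, and \citet{FJA} obtained a priori bounds by comparison. \citet{SHK} identified stationary equilibria with fixed points of the Riccati recursion and observed cycles numerically. In general game theory, \citet{FL} related infinite-horizon equilibria to limits of finite-horizon ones, and \citet{HRR} found a continuous game, not of linear quadratic type, which has no subgame-perfect equilibrium already on a finite horizon. To our knowledge, no linear quadratic game was known that is uniformly well posed on all finite horizons and yet has no linear feedback equilibrium on the infinite horizon, even a time-varying one.

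The contributions are as follows.
\begin{itemize}
\item For a detectable system having a stabilizing feedback of gain below $\rho\le\gamma$, a stationary stabilizing equilibrium exists if $\rho=\gamma$ (Theorem \ref{t1}) or if the input operators are compact (Theorem \ref{t2}). The first statement is the expected counterpart of the finite-dimensional $H_\infty$ theory. The second gives existence for the coupled algebraic equations under an ordinary $H_\infty$ condition.
\item For all $0\le\rho<\gamma$ and $\varepsilon>0$, there is a stable system of open-loop gain at most $\varepsilon$ that is uniformly solvable on all finite horizons and has no attenuating linear feedback equilibrium on the infinite horizon (Theorem \ref{t3}). It uses multiplicative noise and infinite-dimensional inputs. Hence the existence theorem, true in every finite dimension, holds in all Hilbert spaces only in the zero-sum case (Corollary \ref{c1}).
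\item The proof rests on a realization result for nonlinear maps by Riccati recursions of systems with small gain (Propositions \ref{p1} and \ref{p2}). It also shows that neither uniqueness nor convergence of the backward iteration can be added to Theorem \ref{t2}, even in $\R^n$ (Theorem \ref{t4}).
\end{itemize}

Section 2 formulates the game. Section 3 proves the existence results. Section 4 develops the realization technique, and Section 5 applies it to prove nonexistence. Section 6 concludes the paper, and one computation is deferred to the Appendix.

\section{Notations and the Model Formulation}

All Hilbert spaces are real and separable, with norm $|\cdot|$, and all operators are bounded. For self-adjoint $X$, write $X[x]=\langle Xx,x\rangle$, and let $X>0$ mean $X\ge\vartheta I$ for some $\vartheta>0$. A \emph{pair} on $H$ is a couple $W=(Q,P)$ of self-adjoint operators, with $\|W\|=\max(\|Q\|,\|P\|)$. Expressions such as $T^*WT$ are read componentwise. On any space, $\cC$ denotes the set of pairs with $0\le Q\le P$.

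Let $\omega(0),\omega(1),\dots$ be independent and identically distributed real random variables with mean $0$ and variance $1$. Consider
\begin{equation}\label{sys}
\begin{split}
x(k+1)&=Ax(k)+B_1v(k)+B_2u(k)+\big(Cx(k)+D_1v(k)+D_2u(k)\big)\omega(k),\\
z(k)&=\overline Cx(k)+\overline Gu(k),
\end{split}
\end{equation}
with state $x(k)\in H$, control $u(k)\in U$ and disturbance $v(k)\in V$. As in \citet{LHDZ}, $\overline G^*\overline C=0$ and $\overline G^*\overline G=I$. Thus $|z|^2=M[x]+|u|^2$, where $M=\overline C^*\overline C$ can be any nonnegative operator. Inputs at time $k$ are square integrable and measurable with respect to $\omega(0),\dots,\omega(k-1)$. For a process starting at time $k_0$, put $\|y\|^2=\sum_{k\ge k_0}\E|y(k)|^2$. A trajectory has \emph{finite energy} if $\|z\|+\|v\|<\infty$.

Fix $\gamma>0$ and $0\le\rho\le\gamma$. The disturbance and the control minimize, respectively,
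\[
J_1=\gamma^2\|v\|^2-\|z\|^2,\qquad J_2=\|z\|^2-\rho^2\|v\|^2 .
\]
For a control $u(k)=K(k)x(k)$, let $\|\LL_K\|\in[0,\infty]$ be the supremum of $\|z\|/\|v\|$ over $0<\|v\|<\infty$, with $x(0)=0$. In particular, $\|\LL_0\|$ is the open-loop gain.

\begin{defn}\label{d1}
Feedbacks $v(k)=K_1(k)x(k)$ and $u(k)=K_2(k)x(k)$, $k\ge0$, with deterministic gains, form an \emph{attenuating equilibrium} if
\begin{itemize}
\item[(i)] $\|\LL_{K_2}\|<\gamma$;
\item[(ii)] from every initial time and state, the closed loop has finite energy, and neither player can lower its index by a deviation of finite energy while the other keeps its feedback.
\end{itemize}
The gains need not be bounded uniformly in $k$. The equilibrium is \emph{stationary} if they are constant.
\end{defn}

For $\rho=0$, this is the $H_2/H_\infty$ control problem. To write its Riccati equations, set
\begin{align*}
X^\sharp(x,u,v)&=X[Ax+B_1v+B_2u]+X[Cx+D_1v+D_2u],\\
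\varphi_Q(x,u,v)&=M[x]+|u|^2-\gamma^2|v|^2+Q^\sharp(x,u,v),\\
\psi_P(x,u,v)&=M[x]+|u|^2-\rho^2|v|^2+P^\sharp(x,u,v).
\end{align*}
A \emph{Riccati step} leads from $W=(Q,P)$ to $W^-=(Q^-,P^-)$, with gains $K_1,K_2$, if for all $x$
\begin{equation}\label{ric}
\begin{split}
&R_1:=\gamma^2I-B_1^*QB_1-D_1^*QD_1>0,\qquad R_2:=I+B_2^*PB_2+D_2^*PD_2>0,\\
&Q^-[x]=\varphi_Q(x,K_2x,K_1x)=\max_v\varphi_Q(x,K_2x,v),\\
&P^-[x]=\psi_P(x,K_2x,K_1x)=\min_u\psi_P(x,u,K_1x).
\end{split}
\end{equation}
When the gains are unique, we write $W^-=\cR(W)$. A \emph{solution} of \eqref{ric} is a sequence in which $W(k+1)$ leads to $W(k)$ for each $k$. With $(P_1,P_2)=(-Q,P)$, these are the coupled backward Riccati operator equations of \citet[Section 5]{LHDZ}. A finite horizon corresponds to the terminal pair $0$.

A system with zero inputs is called \emph{stable} if $\|x\|<\infty$ for every $x_0$. By uniform boundedness, $\Pi[x_0]=\|x\|^2$ then defines an operator $\Pi\ge I$, and $\E\Pi[x(k+1)]\le(1-\|\Pi\|^{-1})\E\Pi[x(k)]$. So stability is the same as mean-square exponential stability. The triangle inequality for $(\E\Pi[\cdot])^{1/2}$ shows that a stable system maps square-summable inputs boundedly to square-summable states.

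\begin{assum}[Detectability]\label{a1}
Every trajectory of finite energy satisfies $\|x\|<\infty$.
\end{assum}

This holds, for instance, if \eqref{sys} is stable or if $M>0$.

\begin{lem}\label{l1}
{\rm(a)} An attenuating equilibrium yields a solution $W(k)\in\cC$, $k\ge0$, of \eqref{ric}.

{\rm(b)} Let Assumption \ref{a1} hold, and let $W\in\cC$ be a constant solution with gains $K_1,K_2$. Suppose that $\|v\|<\infty$ in the closed loop for every $x_0$, which is automatic if $\rho<\gamma$. Then the gains form a stationary attenuating equilibrium with $J_1=-Q[x_0]$ and $J_2=P[x_0]$. Both the closed loop and the loop with $u=K_2x$, $v=0$ are stable.
\end{lem}

\begin{proof}
(a) In the closed loop started from $x$ at time $k$, the quantities $\|z\|^2$ and $\|v\|^2$ are finite increasing limits of bounded nonnegative quadratic forms in $x$. Hence they are bounded forms. Put $Q(k)[x]=-J_1$ and $P(k)[x]=J_2$, so that $Q(k)\le P(k)$. Deviating at time $k$ only gives the last two lines of \eqref{ric}.

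Under $u=K_2x$, the output for $v\equiv0$ is the closed-loop output minus the zero-state response to the closed-loop disturbance. It has finite energy by (i), so (ii) gives $Q(k)\ge0$. In particular $R_2\ge I$. Finally, start from $x(0)=0$, use $v=0$ before time $k$, a vector $v_0$ at time $k$, and the feedback afterwards. Then $R_1[v_0]=J_1\ge(\gamma^2-\|\LL_{K_2}\|^2)|v_0|^2$.

(b) Completing squares in \eqref{ric} and summing gives
\begin{align}
\E\sum_{k<n}\big(|z|^2-\gamma^2|v|^2\big)&=Q[x_0]-\E Q[x(n)]-\E\sum_{k<n}R_1[v-K_1x]&&\text{if }u=K_2x,\label{i1}\\
\E\sum_{k<n}\big(|z|^2-\rho^2|v|^2\big)&=P[x_0]-\E P[x(n)]+\E\sum_{k<n}R_2[u-K_2x]&&\text{if }v=K_1x.\label{i2}
\end{align}
In the closed loop, subtraction yields $(\gamma^2-\rho^2)\E\sum_{k<n}|v|^2\le(P-Q)[x_0]$. So $\|v\|<\infty$ if $\rho<\gamma$. Whenever $u=K_2x$ and $\|v\|<\infty$, \eqref{i1} gives $\|z\|<\infty$. Both loops are therefore stable by Assumption \ref{a1}. Along trajectories of finite energy, the terminal terms in \eqref{i1} and \eqref{i2} tend to $0$, which proves (ii) and the formulas for the values. If $x_0=0$ and $u=K_2x$, stability of the closed loop bounds $\|v\|$ by a constant times $\|v-K_1x\|$. Together with \eqref{i1} and $R_1>0$, this proves (i).
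\end{proof}

\section{Existence of Stationary Equilibria}

\begin{assum}\label{a2}
There is a constant stabilizing feedback $u=K_0x$ with $\|\LL_{K_0}\|<\rho$.
\end{assum}

We first record the half of the infinite-horizon bounded real lemma that is needed. Its proof is the available storage argument of \citet{Wil}; see \citet{BGH} for deterministic systems in Hilbert spaces.

\begin{lem}\label{l2}
Under Assumption \ref{a2}, there are $X\ge0$ and $\delta>0$ such that
\begin{equation}\label{brl}
\psi_X(x,K_0x,v)\le X[x]-\delta|v|^2\qquad\text{for all }x,v.
\end{equation}
\end{lem}

\begin{proof}
Choose $\|\LL_{K_0}\|<\sigma<\rho$. Under $u=K_0x$, the functional $\|z\|^2-\sigma^2\|v\|^2$ is a bounded quadratic form in $(x_0,v)$ and is uniformly concave in $v$. Its maximum is therefore a bounded form $X[x_0]\ge0$, attained at a process that is bounded and linear in $x_0$. Use an arbitrary $v(0)$ followed by the time-shifted maximizer for $x(1)$. This gives \eqref{brl} with $\delta=\rho^2-\sigma^2$.
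\end{proof}

Let $\cK=\{(Q,P):0\le Q\le P\le X\}$.

\begin{lem}\label{l3}
Let Assumption \ref{a2} hold and let $W\in\cK$. Suppose that $\rho=\gamma$ and $Q=P$, or that $B_1,B_2,D_1,D_2$ are compact. Then $\cR(W)$ is defined and belongs to $\cK$, and $|K_2x|^2+\delta|K_1x|^2\le X[x]$.
\end{lem}

\begin{proof}
We have $R_2\ge I$, and \eqref{brl} with $x=0$ gives $R_1\ge\delta I$. For given $x$, the vectors $u,v$ are best responses to each other if and only if
\begin{equation}\label{foc}
u=-B_2^*Py-D_2^*Py',\qquad \gamma^2v=B_1^*Qy+D_1^*Qy',
\end{equation}
where $y=Ax+B_1v+B_2u$ and $y'=Cx+D_1v+D_2u$. Every solution satisfies
\begin{equation}\label{sand}
|u|^2\le\varphi_Q(x,u,0)\le\varphi_Q(x,u,v)\le\psi_P(x,u,v)\le\psi_P(x,K_0x,v)\le X[x]-\delta|v|^2 .
\end{equation}
Let $T$ be the coefficient operator of $(u,v)$ in \eqref{foc}, with all terms moved to the left. Taking $x=0$ in \eqref{sand} shows that $T$ is injective. In the compact case, $T$ is a compact perturbation of $\operatorname{diag}(I,\gamma^2I)$, so it is invertible. In the zero-sum case, its symmetric part is $\operatorname{diag}(R_2,R_1)$, so it is invertible with $\|T^{-1}\|\le1/\min(1,\delta)$. The remaining claims follow from \eqref{sand}.
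\end{proof}

The zero-sum case behaves as in finite dimensions (see \citealp{EHP}).

\begin{thm}[$H_\infty$ control]\label{t1}
Let $\rho=\gamma$ and let Assumption \ref{a1} hold. A stationary attenuating equilibrium exists if and only if Assumption \ref{a2} holds. In that case, the finite-horizon solutions $\cR^n(0)$ and their gains converge strongly to those of such an equilibrium.
\end{thm}

\begin{proof}
For necessity take $K_0=K_2$. It stabilizes because $v\equiv0$ gives finite energy, as shown in the proof of Lemma \ref{l1}(a).

For sufficiency, Lemma \ref{l3} gives $\cR^n(0)=(P_n,P_n)$ with $P_{n+1}[x]=\min_u\max_v\psi_{P_n}(x,u,v)$. Hence $P_n$ increases strongly to some $P\le X$. The operators $T$ converge strongly and have uniformly bounded inverses. So the gains converge strongly, and $(P,P)$ is a constant solution.

It remains to check the energy condition in Lemma \ref{l1}(b). Let $J^n(u,v)$ be the index $J_2$ over $n$ steps, viewed as a function of the input processes, and let $(u^n,v^n)$ be the equilibrium processes. Both partial gradients vanish at a saddle point, so
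\[
\psi_{P_j}(x,u,v)=P_{j+1}[x]+\psi_{P_j}(0,u-K_2x,v-K_1x)
\]
with the gains of that step. Summing shows that $(u^n,v^n)$ is a critical point of $J^n$. Since $J^n$ is convex in $u$, the process $u^n$ minimizes $J^n(\cdot,v^n)$. Compare it with $u=K_0x$ and use \eqref{brl} to get
\[
0\le P_n[x_0]\le X[x_0]-\delta\,\E\sum_{k<n}|v^n(k)|^2 .
\]
Letting $n\to\infty$ on each fixed time interval gives $\delta\|v\|^2\le X[x_0]$ in the limiting closed loop.
\end{proof}

\begin{thm}[Compact inputs]\label{t2}
Let $0<\rho\le\gamma$, let Assumptions \ref{a1} and \ref{a2} hold, and let $B_1,B_2,D_1,D_2$ be compact. Then \eqref{ric} is uniquely solvable on every finite horizon, and there is a stationary attenuating equilibrium with the stability properties in Lemma \ref{l1}(b). This applies in particular when $U$ and $V$ are finite-dimensional.
\end{thm}

\begin{proof}
The first claim follows from Lemma \ref{l3}. For the second, we may assume $\rho<\gamma$ by Theorem \ref{t1}. The set $\cK$ is convex, and it is compact and metrizable in the weak operator topology. We show that $\cR:\cK\to\cK$ is continuous in this topology.

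Let $W_n\to W$, fix $x$, and let $(u_n,v_n)$ solve \eqref{foc} for $W_n$. These vectors are bounded by Lemma \ref{l3}. Along any weakly convergent subsequence, compactness makes $y_n$ and $y_n'$ converge in norm, say to $y$ and $y'$. Then $P_ny_n\to Py$ weakly, and likewise for the other three terms of \eqref{foc}. The adjoints of the input operators are compact, so \eqref{foc} shows that $(u_n,v_n)$ converges in norm and that its limit solves \eqref{foc} for $W$. By uniqueness, the whole sequence converges. Consequently, both quadratic forms of $\cR(W_n)$ at $x$ converge to those of $\cR(W)$.

The Schauder--Tychonoff theorem provides a fixed point in $\cK$, and Lemma \ref{l1}(b) completes the proof.
\end{proof}

\begin{exmp}
Take the sampled heat equation in Example 2 of \citet{LHDZ}. There $H=L^2[0,1]$, the control is scalar, and $A$ is compact with norm $a=e^{-\pi^2/10}$. Add noise and a distributed disturbance by setting $C=B_1=A$, $D_1=0$, $D_2=0$, and let $M=I$. For $u=0$,
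\[
(\E|x(k+1)|^2)^{1/2}\le\sqrt2\,a\,(\E|x(k)|^2)^{1/2}+a\,(\E|v(k)|^2)^{1/2}.
\]
The system is stable with $\|\LL_0\|\le a/(1-\sqrt2a)<0.8$. Theorem \ref{t2} gives a stationary attenuating equilibrium whenever $0.8\le\rho\le\gamma$.
\end{exmp}

\section{Realization of Nonlinear Maps by Riccati Recursions}

In this section $\rho<\gamma$. Rescaling $v$, we take $\gamma=1$, so that $\rho<1$. Fix $0<\varepsilon\le1$ and put $\beta=\varepsilon/3$. The aim is to build systems of gain at most $\varepsilon$ whose Riccati recursion follows a prescribed nonlinear map.

We use three kinds of one-step systems, called \emph{stages}. The state $x$ and its successor $x^+$ may lie in different spaces. The weight $M\ge0$ is allowed only in the first kind. Their Riccati steps are:
\begin{itemize}
\item[(L)] $x^+=Ax+\omega Cx$, with $W\mapsto A^*WA+C^*WC+(M,M)$;
\item[(U)] $x^+=\omega(Cx+Du)$, with $W\mapsto(C+DK)^*W(C+DK)+(K^*K,K^*K)$, where\\ $K=-(I+D^*PD)^{-1}D^*PC$;
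\item[(V)] $x^+=Ax+Bv$, with $W\mapsto(A+BK)^*W(A+BK)-(K^*K,\rho^2K^*K)$, where\\ $K=(I-B^*QB)^{-1}B^*QA$.
\end{itemize}
The inverted operators are required to be positive. Each step then preserves $\cC$; for (V), note that the new $Q[x]$ is a maximum over $v$ and so is at least $Q[Ax]$.

A \emph{chain} is a finite succession of stages. We denote it by its backward map $F$, which takes a pair on the terminal space to a pair on the initial space. It is \emph{regular} on a set of pairs if all the inverted operators are uniformly positive on that set. On a bounded set of regularity, all intermediate pairs and gains are bounded and Lipschitz. Regularity at a point implies regularity and analyticity on a ball around it.

\begin{defn}\label{d2}
A chain has \emph{bounds} $(a,b)$ if its successive spaces carry operators $X_j\ge0$, equal to $aI$ on the terminal space and to $bI$ on the initial space, such that each stage satisfies
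\begin{equation}\label{sto}
M[x]+X_{j+1}^\sharp(x,0,v)\le X_j[x]+\varepsilon^2|v|^2 .
\end{equation}
It is \emph{tame} if it has bounds $(5,5)$.
\end{defn}

Compositions of tame chains are tame. The next lemma is where the noise is essential.

\begin{lem}\label{l4}
Let $F_1,\dots,F_m$ have a common terminal space and bounds $(a,b_i)$. Let $T_i$ map a common space into their initial spaces, with $\sum b_iT_i^*T_i\le bI$. Then $\sum T_i^*F_i(\cdot)T_i$ is a chain with bounds $(a,b)$, regular on any set on which all $F_i$ are regular.
\end{lem}

\begin{proof}
The stage $x^+=x_1+\omega x_2$ maps $W$ to $W\oplus W$ and has bounds $(a,a)$. Any stage can be run on one summand of a direct sum, while the other summands are left unchanged in kinds (L) and (V), or multiplied by $\omega$ in kind (U). On block diagonal pairs this changes only the chosen block, and \eqref{sto} holds blockwise. So we can make $m$ copies of $W$ and apply $F_i$ to the $i$th copy. The stage $x^+=(T_1x,\dots,T_mx)$ then forms the sum.
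\end{proof}

A chain is \emph{scalar} if all its spaces are finite-dimensional and both end spaces are $\R$. Tensoring its coefficients with the identity of a Hilbert space $\cX$ gives its \emph{ampliation}, which acts on pairs on $\cX$ and has the same bounds.

The stage $x^+=0$ with $M=1$ gives the constant pair $(1,1)$, with bounds $(5,1)$. Preceding it by $x^+=x+\beta v$ gives the constant pair
\[
(q_1,p_1),\qquad q_1=(1-\beta^2)^{-1},\quad p_1=q_1+(1-\rho^2)\beta^2q_1^2>q_1,
\]
with bounds $(5,2)$. Define the reference pair
\[
w=(q,p)=(1,1)+(q_1,p_1),\qquad 0<q<p,\quad q<3 .
\]
It is a constant chain with bounds $(5,3)$. Every scalar pair near $w$ is a combination of $(1,1)$ and $(q_1,p_1)$ with coefficients in $(0,4/3)$, and so is a constant chain with bounds $(5,4)$. On any space, $w$ also denotes $(qI,pI)$.

By adding the constant chain $w$ in Lemma \ref{l4}, we obtain the rule
\begin{equation}\label{mix}
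F_i\text{ tame},\quad\sum T_i^*T_i\le I\quad\Longrightarrow\quad w+\sum T_i^*(F_i-w)T_i\ \text{ is a tame chain}.
\end{equation}
A scalar chain is \emph{centered} if it is tame, is regular at $w$, and fixes $w$. If $G$ is any scalar chain that is regular at $w$ and has bounds $(5,b)$, then
\begin{equation}\label{cen}
tG+\big(w-tG(w)\big)
\end{equation}
is centered for all small $t>0$. How small $t$ must be depends only on $b$ and $G(w)$.

\begin{lem}[Amplification]\label{l5}
Every real $2\times2$ matrix $J$ is the Jacobian at $w$ of a centered scalar chain.
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

The derivative at $w$ of the ampliated chain is $J$ acting on the two components of a pair. Indeed, the steps are built from sums, products, adjoints and inverses, and at $w$ every intermediate operator is a matrix tensored with $I$. By the product rule, a variation of the form (matrix)$\,\otimes\,Y$ with $Y=Y^*$ propagates exactly as in the scalar chain.

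\begin{rem}
Lemma \ref{l5} says that a small $H_\infty$ norm places no restriction on the sensitivity of Nash values, not even on its sign. A player anticipates only the \emph{later} reactions of the opponent, and this brings in a triangular truncation, which is unbounded in operator norm (see \citealp{KP}). In a zero-sum game these reactions have no first-order effect on the payoff.
\end{rem}

Now let $\cE$ be $\ell^2$ or $\R^d$. Let $\Gamma$ be the orthogonal group of $\cE$ in the first case, and the trivial group in the second. Below, $\cX$ denotes a finite direct sum of copies of $\R$ and $\cE$, with $\Gamma$ acting trivially on $\R$. The group acts on pairs by conjugation. A chain is \emph{equivariant} if its map commutes with this action, and an \emph{intertwiner} is an operator that commutes with $\Gamma$. Ampliations are equivariant. Put
\[
H_0=\R\oplus\cE,\qquad \cB=\{W\text{ on }H_0:0\le Q\le P\le I\}.
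\]
For any pair $W$ on $H_0$, let $\xi(W)$ be the $\cE$-component of $P(1,0)$. This is linear in $W$, with $|\xi(W)|\le\|W\|$ and $\xi(w)=0$.

Give functions on $\cB$ the norm $\|f\|_*=\sup\|f\|+\operatorname{Lip}(f)$. Let $\cA(\cX)$ be the closure in this norm of all functions $(F-w)/\eta$, where $\eta>0$ and $F$ is a tame equivariant chain, regular on $\cB$, with initial space $\cX$. For an operator $a:\cX_2\to\cX_1$, put
\[
\sym a=\begin{pmatrix}0&a\\a^*&0\end{pmatrix}.
\]
Call an operator-valued function $a$ on $\cB$ \emph{realizable} if $(\sym a,\sym a)\in\cA(\cX_1\oplus\cX_2)$.

\begin{lem}\label{l6}
Realizable functions include the constant intertwiners and $W\mapsto P$. They are closed under linear combinations, adjoints, products and $\|\cdot\|_*$-limits. A pair of self-adjoint realizable functions belongs to $\cA(\cX)$.
\end{lem}

\begin{proof}
By \eqref{mix}, $F-w$ may be multiplied by any number in $(0,1]$. So each $f\in\cA(\cX)$ is the limit of $f_\eta=(F_\eta-w)/\eta$ as $\eta\downarrow0$, for a suitable family of chains. Again by \eqref{mix}, the classes $\cA$ are closed under sums and under $f\mapsto T^*fT$ for intertwiners $T$. The identity chain gives $W-w\in\cA(H_0)$, and the constant chain $w+(I,I)$ gives $(I,I)\in\cA(\cX)$.

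Let $G$ be an ampliated centered chain, with Taylor expansion $G(w+Y)=w+G_1(Y)+G_2(Y)+\cdots$. If $j=1$, or if $j=2$ and $G_1=0$, then Taylor's formula for $G$ and its derivative gives
\begin{equation}\label{lead}
\eta^{-j}\big(G(w+\eta f_\eta)-w\big)\to G_j(f)\quad\text{in }\|\cdot\|_* .
\end{equation}
Hence $G_j(f)\in\cA(\cX)$. With $j=1$, Lemma \ref{l5} gives $Jf\in\cA(\cX)$ for every $2\times2$ matrix $J$. Therefore $\cA(\cX)=\cA_0(\cX)\times\cA_0(\cX)$ for a closed linear space $\cA_0(\cX)$ of self-adjoint functions. These spaces contain $I$, and $P\in\cA_0(H_0)$. By polarization, they are closed under
\begin{equation}\label{pol}
a\mapsto T_1^*aT_2+T_2^*aT_1\qquad(T_1,T_2\text{ intertwiners}).
\end{equation}

Next we produce squares. The stage $x^+=\omega(x+u)$ sends $P$ to $I-(I+P)^{-1}$. Let $G$ be its centered version \eqref{cen}. The second component of $G_2(Y)$ is $-t(1+p)^{-3}Y_P^2$, where $Y=(Y_Q,Y_P)$. Choose a centered chain $N$ with $N_1=-G_1$. For $0<r\le1$, the chain
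\[
w+Y\mapsto w+\tfrac12\big(G(w+rY)-w\big)+\tfrac r2\big(N(w+Y)-w\big)
\]
is centered, has no linear term, and has quadratic term $\frac12(r^2G_2+rN_2)$. Apply \eqref{lead} with $r=1$ and $r=1/2$ and take a linear combination. This gives $G_2(f)\in\cA(\cX)$. Thus $\cA_0(\cX)$ is closed under squaring.

By \eqref{pol}, a self-adjoint function is realizable exactly when it lies in $\cA_0$, and constant intertwiners are realizable. If $a$ and $b$ are realizable, then
\[
\begin{pmatrix}0&a&0\\a^*&0&b\\0&b^*&0\end{pmatrix}
\]
lies in $\cA_0$. Its square has corner $ab$, and \eqref{pol} extracts $\sym(ab)$. The remaining claims are immediate.
\end{proof}

Call a map $f$ from $\cE$ to pairs on $\cX$ a \emph{target} if it is smooth, it and its first two derivatives are bounded, and $f(\lambda\xi(\cdot))\in\cA(\cX)$ for all $\lambda>0$. Regard $\xi$ as an operator from $\R$ to $\cE$. By Lemma \ref{l6}, $\xi$ and $|\xi|^2=\xi^*\xi$ are realizable. Polynomial approximation in $C^1$ then makes $\chi(|\xi|^2)$ realizable for each smooth $\chi$. If $\cE=\R^d$, the coordinates of $\xi$ are realizable too, and the same approximation shows that the last condition on a target is automatic.

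\begin{prop}\label{p1}
There are maps $\zeta_c:\cC\to\cE$, $c>0$, with $\zeta_c(0)=0$ and the following property. Let $f$ be a target and let $\delta>0$. For every sufficiently small $c$, there is an equivariant chain $F$ with terminal space $H_0$, initial space $\cX$ and bounds $(20,5)$, regular on all of $\cC$, such that $\widehat F(Y)=(F(w+cY)-w)/c$ satisfies:
\begin{itemize}
\item[(a)] $\|\widehat F(Y)-f(\zeta_c(w+cY))\|\le\delta$ whenever $w+cY\in\cC$;
\item[(b)] on $\|Y\|\le2$, we have $w+cY\in\cC$, and $\widehat F(Y)-f(\xi(Y))$ has supremum and Lipschitz constant at most $\delta$.
\end{itemize}
If $\cE=\R^d$, all spaces of $F$ can be taken finite-dimensional.
\end{prop}

\begin{proof}
Let $\Lambda$ be a centered chain with Jacobian $2I$, ampliated to $\cX$. Choose $r,\ell>0$ with $\ell r\le1/4$ such that $\Lambda$ is regular on the ball of radius $2r$ around $w$ and $\|D\Lambda(w+Y)-2I\|\le2\ell\|Y\|$ there. Define
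\[
\Theta_m(Y)=\Lambda^m(w+2^{-m}Y)-w,\qquad\|Y\|\le r .
\]
The successive deviations from $w$ satisfy $Y_0=2^{-m}Y$ and $\|Y_{j+1}\|\le2\|Y_j\|(1+\ell\|Y_j\|)$. Since $e^{2\ell r}<2$, induction gives $\|Y_j\|\le2^{j-m+1}\|Y\|$ for $j\le m$. So $\Theta_m$ is well defined, and the chain rule yields
\begin{equation}\label{theta}
\Theta_m(0)=0,\qquad\|D\Theta_m(Y)-I\|\le e^{2\ell\|Y\|}-1\le4\ell\|Y\|,
\end{equation}
uniformly in $m$.

Let $G_0$ be the stage $x^+=\omega(x/2+u)$ on $H_0$. It has bounds $(20,5)$, is regular on $\cC$, and sends $P$ to $\frac14P(I+P)^{-1}$. Hence it maps $\cC$ into $\cB$. With $\kappa=4(1+p)^2$, put $\zeta_c=\kappa c^{-1}\xi\circ G_0$.

The function $f_c=cf(\kappa\xi(\cdot)/c)$ lies in $\cA(\cX)$. Its supremum is $O(c)$ and its Lipschitz constant is $O(1)$. Choose $m$ and a tame equivariant chain $F_1$, regular on $\cB$, such that $\tilde f=2^m(F_1-w)$ satisfies $\|\tilde f-f_c\|_*\le c^2$. Set
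\[
F=\Lambda^m\circ F_1\circ G_0=w+\Theta_m\circ\tilde f\circ G_0 .
\]
For small $c$, this chain is regular on $\cC$. By \eqref{theta}, $\Theta_m\circ\tilde f-f_c$ has supremum $O(c^2)$ and Lipschitz constant $O(c)$, with constants independent of $m$. Division by $c$ proves (a).

On $\|Y\|\le2$, we have $w+cY\in\cC$ for small $c$ because $0<q<p$. The map $Y\mapsto G_0(w+cY)$ has Lipschitz constant $O(c)$ there, so the error in (a) also has Lipschitz constant $O(c)$. Expanding $(I+P)^{-1}$ at $pI$ shows that $\zeta_c(w+cY)-\xi(Y)$ and its derivative are $O(c)$. As $f$ has two bounded derivatives, (b) follows.

For $\cE=\R^d$, define $\cA$ using only chains with finite-dimensional spaces. Every construction above preserves this restriction.
\end{proof}

It remains to turn a chain into a time-invariant system. We use the cyclic reformulation of periodic systems (see \citealp{BC}) with two additions. One prevents equilibria from coupling different phases of the period. The other makes every finite horizon solvable.

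\begin{prop}\label{p2}
Let $F$ be a chain from $H_0$ to itself with bounds $(20,5)$, regular on $\cC$, and with $F(\cC)$ bounded. There are an integer $L$ and a system \eqref{sys} with $B_2=0$ and $D_1=0$, whose state space has $H_0$ as a summand, with the following properties. Here $W_0$ denotes the compression of $W$ to $H_0$.
\begin{itemize}
\item[(i)] The system is stable and $\|\LL_0\|\le\varepsilon$.
\item[(ii)] All $\cR^n(0)$ are defined. They and their gains are bounded, and $R_1$ is positive, uniformly in $n$. Moreover $(\cR^{nL}(0))_0=F^n(0)$.
\item[(iii)] Every solution $W(k)\in\cC$, $k\ge0$, of \eqref{ric} satisfies $W_0(k)=F(W_0(k+L))$.
\item[(iv)] Every fixed point of $F$ in $\cC$ equals $W_0$ for a constant solution $W\in\cC$.
\end{itemize}
The system is finite-dimensional if the chain is.
\end{prop}

\begin{proof}
We modify the chain without changing its map. First insert the stage $x^+=x$ between consecutive stages and at both ends. Then put two stages $x^+=\omega x$ at the beginning.

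Next we postpone all state costs. A stage with $M\ne0$ now appends $M^{1/2}x$ to the state instead of charging $M[x]$. The appended components $r$ are carried along as in Lemma \ref{l4}. A new last stage $(x,r)^+=x$ charges $|r|^2$. The intermediate pairs become $W_j\oplus(I,I)$, and \eqref{sto} holds with $X_j\oplus I$.

Number the stages $0,\dots,L-1$ in forward time, modulo $L$, so that stage $j$ goes from $H_j$ to $H_{j+1}$. Only stage $L-1$ has a state cost. Let $\mathcal N$ be the set of stages involving $\omega$. The only two cyclically consecutive members of $\mathcal N$ are $0$ and $1$. Let \eqref{sys} run all stages simultaneously on $H=\bigoplus_jH_j$, each with its own inputs.

(i) Summing \eqref{sto} over $j$, and using $5\le20$, gives \eqref{sto} for the whole system with $X=\bigoplus_{j<L}X_j$ on both sides. Hence $\|\LL_0\|\le\varepsilon$. With zero inputs, a state $x_0\in H_0$ returns to $H_0$ after $L$ steps, and $20\,\E|x(L)|^2\le5|x_0|^2$. Every summand reaches $H_0$ within $L$ steps, so the system is stable.

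Because $B_2=0$ and $D_1=0$, the two optimizations in \eqref{ric} separate. Whenever $R_1,R_2>0$, the gains are unique and
\begin{equation}\label{sep}
\cR(W)=(M,M)+\mathcal V(W)+\mathcal U(W),
\end{equation}
where $\mathcal V$ is the step (V) for $(A,B_1)$ and $\mathcal U$ is the step (U) for $(C,D_2)$. Say that $j$ is \emph{isolated} in $W$ if the blocks $W_{ji}$ vanish for all $i\ne j$. If $j+1$ is isolated in $W$, both optimizations split as direct sums. So $j$ is isolated in $\cR(W)$, and its diagonal block is obtained by applying stage $j$ to $W_{j+1,j+1}$. This proves (iv): take the direct sum of the intermediate pairs of the chain.

(ii) The iterates of $0$ are block diagonal. A stage without state cost maps $0$ to $0$. So each block stays zero until it meets stage $L-1$. From then on it passes through the whole chain repeatedly, with inputs $0,F(0),F^2(0),\dots$. These form a bounded subset of $\cC$, on which $F$ is regular.

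(iii) Let $W'=\cR(W)$ and $W''=\cR(W')$. The pair $\mathcal V(W)$ has the form $A^*(\cdot)A$, and $A$ vanishes on $H_0$ and $H_1$. The pair $\mathcal U(W)$ has the form $C^*(\cdot)C$, and $C$ vanishes on $H_j$ for $j\notin\mathcal N$. By \eqref{sep}, $W'_{1j}=0$ for $j\notin\mathcal N$.

The off-diagonal blocks in row $0$ of $W''$ come from $\mathcal U(W')$ alone. This depends only on the compression of $W'$ to $\bigoplus_{j\in\mathcal N}H_{j+1}$. For $j\in\mathcal N\setminus\{0\}$ we have $j+1\notin\mathcal N$, so $1$ is isolated in that compression. Therefore $0$ is isolated in $W''$.

For a solution on $k\ge0$, it follows that $0$ is isolated in every $W(k)$. Then so are $L-1,L-2,\dots,1$, in turn. All $W(k)$ are block diagonal, and (iii) follows.
\end{proof}

\section{Nonexistence of Infinite-Horizon Equilibria}

\begin{thm}[Main theorem]\label{t3}
Let $0\le\rho<\gamma$ and $\varepsilon>0$. There is a time-invariant system \eqref{sys} on separable Hilbert spaces such that:
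\begin{itemize}
\item[(i)] it is mean-square exponentially stable and $\|\LL_0\|\le\varepsilon$;
\item[(ii)] on every finite horizon, the coupled Riccati equations \eqref{ric} with terminal pair $0$ have exactly one solution, and the solutions, the gains, $R_1^{-1}$ and $R_2^{-1}$ are bounded independently of the horizon;
\item[(iii)] the equations \eqref{ric} have no solution with $0\le Q(k)\le P(k)$ for all $k\ge0$. Consequently there is no attenuating equilibrium, stationary or time-varying.
\end{itemize}
\end{thm}

The underlying map is a variant of the fixed-point-free map of the Hilbert ball due to \citet{Kak}. Such a map has approximate fixed points, so approximating it is not enough. We use symmetry to match it exactly on the unit sphere.

\begin{proof}
After rescaling $v$ and decreasing $\varepsilon$, we are in the setting of Section 4. Take $\cE=\ell^2$. For a vector $\zeta$ in a Hilbert space $\cX'$, let $\iota(\zeta)$ be the pair on $\R\oplus\cX'$ with both components equal to $\sym\zeta^*$. Then $\|\iota(\zeta)\|=|\zeta|$, and $\xi(\iota(\zeta))=\zeta$ for $\zeta\in\cE$. Put
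\[
\Sigma=\{\iota(e):e\in\cE,\ |e|=1\}.
\]

\emph{Step 1: the target.} Choose a smooth function $\alpha$ that vanishes near $0$ and equals $\pi/2$ on $[1/4,\infty)$. Define
\[
f_0(\xi)=\Big(\cos\alpha(|\xi|^2),\ \sin\alpha(|\xi|^2)\,\frac{\xi}{|\xi|}\Big)\in\R\oplus\cE .
\]
Then $|f_0|=1$ everywhere, and $f_0(\xi)=(0,\xi/|\xi|)$ for $|\xi|\ge1/2$. By Lemma \ref{l6} and the discussion after it, $f=\iota\circ f_0$ is a target on $\cX=\R^2\oplus\cE$.

\emph{Step 2: exact interpolation.} Fix a unit vector $e\in\cE$. Let $\mathcal I$ be the space of pairs on $\cX$ that are invariant under the stabilizer of $e$ in $\Gamma$. Each component of such a pair is a symmetric matrix on $\R^2\oplus\R e$, together with a multiple of the identity on $\cE\ominus\R e$. Thus $\dim\mathcal I=14$.

Let $n_1,n_2$ be the standard basis of $\R^2$, and let $\chi$ be smooth and compactly supported with $\chi(1)=1$. Consider three constant matrices spanning the symmetric matrices on $\R^2$, the projection onto $\cE$, and the functions
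\[
\chi(|\xi|^2)(\xi n_i^*+n_i\xi^*)\quad(i=1,2),\qquad\chi(|\xi|^2)\,\xi\xi^* .
\]
Placing each of these seven functions in either component gives targets $b_1,\dots,b_{14}$ whose values at $e$ are a basis of $\mathcal I$. Choose $s>0$ such that each $sb_j$ has supremum and Lipschitz constant at most $1/8$. The convex hull of the points $\pm sb_j(e)$ contains a ball of some radius $r_0>0$ about $0$ in $\mathcal I$.

Apply Proposition \ref{p1} to the $28$ targets $f\pm sb_j$, with $\delta<\min(r_0,1/8)$ and a common $c$. This gives chains $F_j^\pm$. By equivariance, the points
\[
\widehat F_j^\pm(\iota(e))-f(e)
\]
lie in $\mathcal I$, and by (b) they are within $\delta$ of $\pm sb_j(e)$. Their convex hull contains $0$. Otherwise a functional of norm one on $\mathcal I$ would be positive on all of them, although it is at most $-r_0$ at one of the points $\pm sb_j(e)$.

Let $G$ be the corresponding convex combination of the chains $F_j^\pm$. By Lemma \ref{l4}, it is a chain with bounds $(20,5)$, regular on $\cC$. We have $\widehat G(\iota(e))=f(e)$, and equivariance extends this equality to every unit vector. Since $\zeta_c$ is the same for all the targets, $\widehat G(Y)$ is within $1/4$ of $f(\zeta_c(w+cY))$ whenever $w+cY\in\cC$. Also, $\widehat G-f\circ\xi$ has Lipschitz constant at most $1/4$ on $\|Y\|\le2$.

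\emph{Step 3: the shift.} Identify $\R\oplus\cE$ with $\cE$ by $(t,\xi)\mapsto(t,\xi_1,\xi_2,\dots)$. This takes $(0,\xi)$ to $S\xi$, where $S$ is the right shift, and it identifies $\cX$ with $H_0$. One more stage of kind (L) implements this unitary change of coordinates and turns $G$ into a chain $F$ from $H_0$ to itself. We claim that
\begin{align}
&\dist(\widehat F(Y),\Sigma)\le\tfrac14&&\text{if }w+cY\in\cC,\label{k1}\\
&\widehat F(\iota(e))=\iota(Se)&&\text{if }|e|=1,\label{k2}\\
&\dist(\widehat F(Y),\Sigma)\le\tfrac14\dist(Y,\Sigma)&&\text{if }\dist(Y,\Sigma)\le\tfrac14.\label{k3}
\end{align}
The first two come directly from Step 2, because $f$ now takes its values in $\Sigma$. For the third, $\widehat F-f\circ\xi$ vanishes on $\Sigma$ and is $\frac14$-Lipschitz on $\|Y\|\le2$, while $f(\xi(Y))\in\Sigma$.

\emph{Step 4: conclusion.} By \eqref{k1}, $F(\cC)$ is bounded. Proposition \ref{p2} gives a system with properties (i) and (ii). Suppose that $W(k)\in\cC$, $k\ge0$, solves \eqref{ric}, and put $Y_n=(W_0(nL)-w)/c$. Then $Y_n=\widehat F(Y_{n+1})$ for all $n\ge0$.

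By \eqref{k1}, the distances $d_n=\dist(Y_n,\Sigma)$ are at most $1/4$. By \eqref{k3}, $d_n\le4^{-m}d_{n+m}$ for every $m$. Hence $d_n=0$. Since $\Sigma$ is closed, $Y_n=\iota(e_n)$ for unit vectors $e_n$, and \eqref{k2} gives $e_n=Se_{n+1}$. Therefore
\[
e_0\in\bigcap_{m\ge0}S^m\ell^2=\{0\},
\]
a contradiction. Lemma \ref{l1}(a) gives the last assertion.
\end{proof}

\begin{cor}\label{c1}
Fix $0<\rho\le\gamma$. Assumptions \ref{a1} and \ref{a2} imply the existence of an attenuating equilibrium for all systems \eqref{sys} on Hilbert spaces if and only if $\rho=\gamma$. If $\rho<\gamma$, there is a system without one for which every restriction of $u$ and $v$ to finite-dimensional subspaces has a stationary one.
\end{cor}

\begin{proof}
The case $\rho=\gamma$ is Theorem \ref{t1}. Otherwise apply Theorem \ref{t3} with $\varepsilon<\rho$. That system and all its restrictions are stable and satisfy Assumption \ref{a2} with $K_0=0$. Theorem \ref{t2} applies to the restrictions.
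\end{proof}

\begin{rem}
For $\rho=0$, Theorem \ref{t3} shows that no condition of the form $\gamma>\mathrm{const}\cdot\|\LL_0\|$ guarantees an infinite-horizon $H_2/H_\infty$ design in Hilbert spaces, even when combined with uniform solvability on all finite horizons. Nothing blows up in the example. As the horizon grows, the finite-horizon values approach a bounded set on which the recursion acts as a shift.
\end{rem}

\begin{rem}
The example uses multiplicative noise, and both $U$ and $V$ are infinite-dimensional. It is tuned exactly in Step 2, and we do not claim that nonexistence survives perturbation of the coefficients. The strategies excluded are those of Definition \ref{d1}, which are the ones described by the coupled Riccati equations. Nonlinear strategies, strategies with memory and random gains are not covered.
\end{rem}

The same construction explains why Theorem \ref{t2} was proved by a fixed point theorem rather than by iteration.

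\begin{thm}\label{t4}
Let $0\le\rho<\gamma$, $\varepsilon>0$ and $m\ge1$. There is a stable finite-dimensional system \eqref{sys} with $\|\LL_0\|\le\varepsilon$ that satisfies Theorem \ref{t3}(ii), has at least $m$ stationary attenuating equilibria, and for which $\cR^n(0)$ does not converge.
\end{thm}

\begin{proof}
Take $\cE=\R$ and distinct points $a_1,\dots,a_m\in(0,1)$. Choose $\delta>0$ so that the closed $\delta$-neighborhoods of $0,1,a_1,\dots,a_m$ are disjoint. Let $g:\R\to[0,1]$ be smooth and compactly supported, and equal to $1,0,a_1,\dots,a_m$ on these neighborhoods, respectively. Apply Proposition \ref{p1} to the target $\iota\circ g$, and then apply Proposition \ref{p2}.

By Proposition \ref{p1}(b), $\widehat F$ maps the closed ball of radius $\delta$ about each $\iota(a_i)$ into itself. Brouwer's theorem gives $m$ distinct fixed points. By Proposition \ref{p2}(iv) and Lemma \ref{l1}(b), they yield stationary attenuating equilibria with distinct values. Finally, $y_n=\xi(F^n(0))/c$ satisfies $y_0=0$ and $|y_{n+1}-g(y_n)|\le\delta$. This follows from (a) for $n=0$, and from (b) for $n\ge1$, since (a) gives $\|F^n(0)-w\|\le2c$. So $y_n$ alternates between the neighborhoods of $0$ and $1$.
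\end{proof}

\section{Conclusion}

For detectable time-invariant systems, the $H_\infty$ design extends to the infinite horizon in every separable Hilbert space. The nonzero-sum design extends when some stabilizing feedback has gain below $\rho\le\gamma$ and the input operators are compact. Without compactness, attenuating linear feedback equilibria can fail to exist for each $0\le\rho<\gamma$, however small the open-loop gain and although all finite horizons are uniformly solvable. It remains open whether this can happen without noise, or when only one of the two input spaces is infinite-dimensional.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{l5}.}
Let $\mathsf H$ be the $n\times n$ matrix with $\mathsf H_{ij}=1/(j-i)$ for $i\ne j$ and $\mathsf H_{ii}=0$. Hilbert's inequality states that $\|\mathsf H\|\le\pi$. Let $\one=n^{-1/2}(1,\dots,1)$. Then
\[
\langle\one,\mathsf H\one\rangle=0,\qquad\text{whereas}\qquad
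\sigma_n:=\frac1n\sum_{i<j}\mathsf H_{ij}=\sum_{j=2}^n\frac1j\longrightarrow\infty .
\]

\emph{The chain.} Let $|\tau|\le\beta^2/\pi$. For $y=(y_0,y_u,y_v)\in\R\oplus\R^n\oplus\R^n$, put
\[
\Xi[y]=\tfrac12|y|^2+\tau\beta^{-2}\langle y_u,\mathsf Hy_v\rangle,\qquad
N[y]=|y|^2+y_0\langle\one,y_u+y_v\rangle .
\]
Then $0\le\Xi\le I$ and $0\le N\le2I$. Apply Lemma \ref{l4} to the identity chain and the constant chains $w$ and $(1,1)$, taking as $T_i$ the rows of $\Xi^{1/2}$, $(I-\Xi)^{1/2}$ and $N^{1/2}$, respectively. It shows that
\[
W\mapsto W\,\Xi+w\,(I-\Xi)+(N,N)
\]
is a chain with terminal space $\R$ and bounds $(5,7)$.

Precede it by $2n$ stages in which, starting from $x\in\R$, scalar moves are made in the order $u_1,v_1,\dots,u_n,v_n$. Each stage appends $\beta$ times the move to the state. The factor $\omega$ in stages of kind (U) does not affect the Riccati step, so the computation may treat the final state as $y=(x,\beta u,\beta v)$. Since $7\beta^2\le\varepsilon^2$, \eqref{sto} holds with $X_j=7I$ in these stages. We obtain a scalar chain $G_{n,\tau}$ with bounds $(5,7)$.

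For $W=w+\lambda(s,t)$, this chain performs backward induction in the game where $v$ maximizes $f_Q+\lambda se$ and $u$ minimizes $f_P+\lambda te$. Here
\begin{align*}
f_Q&=(q+1)x^2+a_Q|u|^2-b_Q|v|^2+\beta x\langle\one,u+v\rangle,\\
f_P&=(p+1)x^2+a_P|u|^2-b_P|v|^2+\beta x\langle\one,u+v\rangle,\\
e&=\tfrac12\big(x^2+\beta^2|u|^2+\beta^2|v|^2\big)+\tau\langle u,\mathsf Hv\rangle,
\end{align*}
with
\[
a_Q=1+\beta^2(q+1),\quad a_P=1+\beta^2(p+1),\quad b_Q=1-\beta^2(q+1),\quad b_P=\rho^2-\beta^2(p+1).
\]
Note that $a_P>a_Q>0$, $b_Q>0$ and $b_Q>b_P$.

\emph{The unperturbed game.} At $\lambda=0$, the payoffs separate over the moves. So the chain is regular at $w$, and after every history the moves are
\[
u_i=\frac{\mu x}{\sqrt n},\quad v_j=\frac{\nu x}{\sqrt n},\qquad\text{where}\quad\mu=-\frac{\beta}{2a_P},\quad\nu=\frac{\beta}{2b_Q}.
\]
In particular, $G_{n,\tau}(w)$ is independent of $n$ and $\tau$. At these moves, $\partial_{u_i}f_P=\partial_{v_j}f_Q=0$, while
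\[
\partial_{u_i}f_Q=\frac{gx}{\sqrt n},\quad\partial_{v_j}f_P=\frac{hx}{\sqrt n},\qquad
g=\beta\Big(1-\frac{a_Q}{a_P}\Big)>0,\quad h=\beta\Big(1-\frac{b_P}{b_Q}\Big)>0 .
\]

\emph{The first variation.} Fix $n$ and $\tau$. The feedback rules are linear in $x$ and the earlier moves, and analytic in $\lambda$. Let $\dot u_i,\dot v_j$ be their derivatives at $\lambda=0$. The unperturbed rules do not depend on earlier moves. Hence the total derivative of a later move $m$ with respect to an earlier move $m'$ is $\lambda\,\partial\dot m/\partial m'+O(\lambda^2)$.

Each move makes the total derivative of its player's payoff vanish, with later moves following their rules. The terms of order $\lambda$ in these conditions are
\begin{equation}\label{var}
\begin{split}
2a_P\dot u_i+t\big(\beta^2u_i+\tau(\mathsf Hv)_i\big)+\frac{hx}{\sqrt n}\sum_{j\ge i}\frac{\partial\dot v_j}{\partial u_i}&=0,\\
-2b_Q\dot v_j+s\big(\beta^2v_j+\tau(\mathsf H^*u)_j\big)+\frac{gx}{\sqrt n}\sum_{i>j}\frac{\partial\dot u_i}{\partial v_j}&=0 .
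\end{split}
\end{equation}
In each line the earlier moves are arbitrary, and the current and later moves take their unperturbed values. The two sums are constants, because the rules are linear. Differentiating \eqref{var} with respect to earlier moves gives
\[
\frac{\partial\dot v_j}{\partial u_i}=\frac{s\tau\mathsf H_{ij}}{2b_Q}\quad(i\le j),\qquad
\frac{\partial\dot u_i}{\partial v_j}=-\frac{t\tau\mathsf H_{ij}}{2a_P}\quad(j<i).
\]
Insert these in \eqref{var}, evaluate on the unperturbed path with $x=1$, and take the inner product with $\one$. The antisymmetry of $\mathsf H$ yields
\[
\langle\one,\dot u\rangle=-\frac{t\beta^2\mu}{2a_P}-\frac{sh\tau\sigma_n}{4a_Pb_Q},\qquad
\langle\one,\dot v\rangle=\frac{s\beta^2\nu}{2b_Q}+\frac{tg\tau\sigma_n}{4a_Pb_Q}.
\]
The derivatives of the two values are $se_0+g\langle\one,\dot u\rangle$ and $te_0+h\langle\one,\dot v\rangle$, where $e_0=\frac12(1+\beta^2\mu^2+\beta^2\nu^2)$. Therefore
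\[
DG_{n,\tau}(w)=J_0+\frac{gh\,\tau\sigma_n}{4a_Pb_Q}\,\Delta,\qquad
J_0=\begin{pmatrix}e_0&-\dfrac{g\beta^2\mu}{2a_P}\\[2mm]\dfrac{h\beta^2\nu}{2b_Q}&e_0\end{pmatrix},\qquad
\Delta=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.
\]
The matrix $J_0$ is independent of $n$ and $\tau$, and both its off-diagonal entries are nonzero. The coefficient of $\Delta$ takes every real value as $n$ and $\tau$ vary.

\emph{All matrices occur.} Let $\mathcal J$ be the set of Jacobians at $w$ of centered scalar chains. It contains $0$, is convex by \eqref{mix}, and is closed under products by composition. Neither the bounds of $G_{n,\tau}$ nor its value at $w$ depends on $n$ or $\tau$. So \eqref{cen} gives a single $t_0>0$ with $t_0J_0+\R\Delta\subset\mathcal J$.

By convexity, $rt_0J_0+\R\Delta\subset\mathcal J$ for $0<r\le1$. Hence the closure $\overline{\mathcal J}$ contains $\R\Delta$, and also $\R\Delta^2=\R I$. Being convex and closed under products, it is therefore an algebra. It contains all diagonal matrices and $J_0$, so it is the full matrix algebra. A dense convex subset of a finite-dimensional space is the whole space. Thus $\mathcal J$ contains every real $2\times2$ matrix. \hfill$\square$

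\end{document}
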